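# Trajectory Balance Makes a Lookup Table Generalize: A Theoretical Study of GFlowNets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative Flow Networks (GFlowNets) are trained on a tiny fraction of their state space, and their success is usually credited to the neural network. We prove that the training objective alone can produce generalization. We give every state its own parameter and run ordinary on-policy SGD on the trajectory balance (TB) loss with noisy rewards. On every DAG with binary decisions, the resulting sampler competes with the best policy that modifies only states of large visible flow, however large the rest of the graph is. For sequence generation this gives the minimax nonparametric rate up to logarithms, independently of the number of states and of the trajectory length. Under the same protocol, flow matching (FM) and detailed balance (DB) need $|S|^{1-o(1)}$ trajectories to learn a reward that depends on one bit. For rewards of small amplitude, the contrast persists when a fixed buffer is replayed until it is fitted. TB interpolates the noise and still generalizes, with the trajectory length acting as a ridge penalty. FM and DB fit the buffer and leave the early decisions untrained.

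## 1 Introduction

GFlowNets [1, 2] build an object through a sequence of decisions and aim to sample it in proportion to a reward. The FM, DB and TB objectives [1, 2, 3] all give the correct sampler when they vanish on the whole graph. In applications, however, almost all states are never visited. The observed constraints then have many solutions, and what matters is which one training selects.

Yu [4] proposed studying this learning behavior through convergence, sample complexity, implicit regularization and robustness. That paper argues that each objective regularizes the underdetermined flow equations in its own way, and it states a sample complexity of order $|S|L\log|S|/\epsilon^2$ for trajectories of length $L$. Convergence has since been studied in [5, 6]. The rates of Hu et al. [5] cover all three objectives. They depend on the smallest nonzero Fisher eigenvalue, which is $O(1/|S|)$ for an on-policy table on a complete binary tree. Generalization has been bounded in [7, 8] and examined empirically in [9, 10]. In KL-regularized reinforcement learning, guarantees free of $|S|$ are known for purpose-built algorithms with linear features [11] or transformers [12].

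These results leave open whether the implicit regularization of an objective has any statistical value. We isolate this question by using a lookup table, which shares no parameters between states. We prove three things.

1. **TB generalizes.** Standard on-policy training satisfies an oracle inequality with leading constant one (Theorem 1). For sequences it is minimax optimal up to logarithms (Theorems 2 and 3).
2. **FM and DB do not.** They need nearly as many trajectories as there are states (Theorem 4), and replay does not repair this (Theorem 6).
3. **Long trajectories regularize TB.** Fitting noisy rewards exactly can still be minimax optimal up to logarithms (Theorem 5).

To our knowledge, these are the first minimax guarantees for unmodified GFlowNet training. They also turn the credit-assignment motivation for TB [3] into an exponential separation in sample complexity.

Several ingredients come from earlier work. The mean on-policy TB update is a reverse-KL gradient [13], hence an entropy-regularized policy gradient [14]. Statewise improvement under exact gradients is a standard tool in policy optimization [15, 16, 17]. We prove a single-sample version by drift analysis in the style of Hajek [18]. For linear and kernel regression, the optimality of early stopping is known [19, 20], as is the principle that excess capacity acts as a ridge penalty [21, 22]. In our setting the model is nonlinear, and in Theorems 1 and 2 it also generates its own data.

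## 2 Preliminary

**Definition 1 (Flow network).** We consider a finite DAG with state set $S$, every state of which is reachable from an initial state $s_0$. Each non-terminal state $s$ has two outgoing edges, leading to $s^+$ and $s^-$. Trajectories have at most $L$ edges. A reward $R>0$ on terminal states and a fixed positive backward policy $P_B$ define the target law
$$\pi(\tau)=R(x)P_B(\tau\mid x)/Z,$$
where $x$ is the last state of $\tau$. This law is Markov [2]. We write $\pi(s)$ for the probability of visiting $s$, and likewise for other policies.

A choice among $A$ actions can be written as at most $\lceil\log_2A\rceil$ binary choices.

**Definition 2 (On-policy tabular TB).** Let $p_\theta(a)=e^{a\theta}/(2\cosh\theta)$ for $a=\pm1$. The table holds one logit per non-terminal state, and $P_\theta(s^a\mid s)=p_{\theta_s}(a)$. We write $\pi=P_{\theta^*}$. Training starts from $\theta=0$ and a log-partition estimate $z_0$. In round $t=0,\dots,N-1$ it draws $\tau_t$ from the current policy $P_t$, observes $Y_t=\log R(x_t)+\xi_t$, and computes
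$$r_t=Y_t+\log P_B(\tau_t\mid x_t)-z_t-\log P_t(\tau_t).$$
It then takes one SGD step on $r_t^2/2$:
$$z\leftarrow z+\eta r_t,\qquad \theta_s\leftarrow\theta_s+\eta r_t\,(a-\tanh\theta_s)\quad\text{for each step }s\to s^a\text{ of }\tau_t .$$

We measure error by the trajectory divergence $\mathrm{KL}(P_N\|\pi)$. It bounds the terminal KL divergence and twice the squared total variation distance.

**Assumption 1 (Scale).** There is $B\ge1$ with $|\log(R(x)P_B(\tau\mid x))-z_0-\log P_0(\tau)|\le B$ for all $\tau$. The noise satisfies $|\xi_t|\le B$ and has mean zero given the past and $\tau_t$.

Every reward satisfies the first condition for some $B$.

**Definition 3 (Sequence generation).** The DAG is the complete binary tree with leaves $\{\pm1\}^L$, and $|s|$ denotes depth. We set $R=e^f$ and $z_0=L\log2$, so the first condition above reads $|f|\le B$. Let $\mathbb E_0$ be expectation over a uniform leaf, and let $f_j=\mathbb E_0[f\mid x_1,\dots,x_j]$, with $f_j=f$ for $j\ge L$. The Hölder class $\mathcal H_\alpha(b)$ consists of all $f$ with $|f|\le b$ such that $|f(x)-f(x')|\le b2^{-\alpha j}$ whenever $x,x'$ share their first $j$ bits.

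On this tree we compare TB with the usual squared log-ratio forms of the two local objectives.

- **DB** has parameters $\theta_s,\phi_s$ at each non-terminal state. The edge $s\to s'$ has residual $\phi_s+\log P_\theta(s'\mid s)-\phi_{s'}$, with the observed log-reward $Y$ in place of $\phi_{s'}$ at a leaf.
- **FM** has a log-flow $\phi_s$ on the edge entering each $s\ne s_0$. The state $s$ has residual $\phi_s-\log(e^{\phi_{s^+}}+e^{\phi_{s^-}})$, or $\phi_s-Y$ at a leaf. The policy is proportional to the edge flows.

Both start from the uniform policy and $\phi_s=(L-|s|)\log2$. All three models therefore start at their exact solution for $R\equiv1$. The depth of a parameter is the depth of its state.

## 3 Main Theory

We begin with a guarantee for general DAGs and then specialize to sequence generation. Constants $c,C>0$ may change from line to line. They are absolute in Theorems 1 and 6, and elsewhere they depend only on $B$, $\alpha$ and $b$. All proofs are in the appendices.

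### 3.1 Convergence Analysis

Let $K_s(t)$ be the KL divergence of $P_t$ from $\pi$ for trajectories started at $s$. The *visible flow* of $s$ is
$$\gamma(s)=\pi(s)\,e^{-3K_s(0)}.$$
It discounts flow that the untrained policy has difficulty finding. A set $U$ of non-terminal states is *closed* if it contains all ancestors of its members. Put
$$\mathrm{Opt}(U)=\min\{\mathrm{KL}(P_\theta\|\pi):\ \theta_s=0\text{ for all }s\notin U\}.$$

**Theorem 1 (Oracle inequality).** Let Assumption 1 hold, let $\delta\in(0,1)$ and $\ell=L+\log(N/\delta)$, and take $\eta\le c/(B^2L^4\ell)$. With probability at least $1-\delta$, on-policy TB satisfies
$$\mathrm{KL}(P_N\|\pi)\le \mathrm{Opt}(U)+C\eta B^2L^3\ell$$
for every closed $U$ on which $\gamma(s)\ge CBL^2\ell/(\eta N)$.

The theorem concerns the last iterate, and the algorithm does not know $U$. States outside $U$ need never be visited. The error caused by noise is of order $\eta$, with no factor $|U|$ or $1/\gamma$. This last feature is what yields optimal rates.

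### 3.2 Sample Complexity

From here on we consider sequence generation, where the dependence on $L$ disappears as well.

**Theorem 2 (Rate for TB).** Let Assumption 1 hold, let $N\ge C$, and take $1/N\le\eta\le c/\log^5N$. For every $L$, with probability at least $1-2/N$,
$$\mathrm{KL}(P_N\|\pi)\le C\,\mathbb E_0(f-f_j)^2+C\eta\log^4N\qquad\text{whenever }1\le2^j\le \frac{c\,\eta N}{\log^3N}.$$
In particular, suppose $\mathbb E_0(f-f_j)^2\le B^22^{-2\alpha j}$ for all $j$, as holds on $\mathcal H_\alpha(B)$. Then $\eta=N^{-2\alpha/(2\alpha+1)}\log^3N$ gives
$$\mathrm{KL}(P_N\|\pi)\le C\,N^{-2\alpha/(2\alpha+1)}\log^7N .$$

For example, generate a point of $[0,1]^d$ by interleaving the binary digits of its coordinates. A log-reward that is Hölder of order $\beta\le1$ has $\alpha=\beta/d$. We recover the classical exponent $2\beta/(2\beta+d)$ at every grid resolution.

**Theorem 3 (Minimax lower bound).** Let $\alpha>0$, $b\in(0,1]$, $N\ge C$ and $L\ge\log_2N$. Consider any algorithm that makes $N$ adaptive reward queries and outputs a distribution $P$. There are $f\in\mathcal H_\alpha(b)$ and mean-zero noise bounded by one such that, with probability at least $1/4$,
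$$\mathrm{KL}(P\|\pi)\ge c\,N^{-2\alpha/(2\alpha+1)}.$$

Thus no architecture or exploration scheme improves on the table by more than logarithmic factors over these classes. The objective is essential to this conclusion.

**Theorem 4 (Lower bound for FM and DB).** Train FM or DB on one on-policy trajectory per round. Use any optimizer that leaves a parameter in place while all its gradients have been zero, such as SGD, momentum or Adam. Let $m=\lceil\sqrt L\rceil$ and $N\le2^{L-3m}$. For every reward, with probability at least $1-2^{-L}$, the first $L-m$ bits of the trained sampler are exactly uniform.

Take $f(x)=x_1$. Theorem 2 with $\eta=C\log^3N/N$ shows that TB reaches total variation error $\epsilon$ from $\widetilde O(\epsilon^{-2})$ noisy trajectories. FM and DB keep a constant error for $|S|^{1-o(1)}$ trajectories, even without noise. The factor $|S|$ in [4] is therefore essentially necessary for these two objectives, and TB avoids it.

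### 3.3 Implicit Regularization

Yu [4] associates TB with entropy maximization. The following statement makes one form of this precise.

**Proposition 1 (Maximum entropy below the frontier).** On the event of Theorem 2, every non-terminal state $s$ of depth $\lceil\log_2(\eta N)\rceil+k$, with $k\ge0$, satisfies
$$|\theta_s(N)|\le Ce^{-ck}\log^2N+C(\eta\log^3N)^{1/2}.$$

Together with Theorem 2, this locates a frontier at depth $\log_2(\eta N)\pm O(\log\log N)$. Training does as well as fitting every decision above it, and the decisions below it remain nearly uniform.

Stopping early is not the only source of regularization. Let a buffer contain $N$ independent uniform strings $x^i$ with labels $Y_i=f(x^i)+\xi_i$. Given the strings, the $\xi_i$ are independent, centered and bounded by one. By *replay training* we mean gradient flow, from the initialization above, on half the sum of all squared residuals in the buffer.

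**Theorem 5 (Benign overfitting of TB).** For each $\alpha\in(0,1)$ there is $b>0$ such that the following holds. Let $f\in\mathcal H_\alpha(b)$, $N\ge C$ and $\log^6N\le L\le N$. With probability at least $1-1/N$, replay training of TB converges to a model that fits every noisy label exactly and satisfies
$$\mathrm{KL}(P_\infty\|\pi)\le C\Big(\frac LN\Big)^{2\alpha}+\frac{C\log^3N}{L}.$$

Each trajectory has about $L$ logits of its own, which absorb its residual at rate about $L$. A state shared by $n$ trajectories learns at rate about $n$. Structure shared by many more than $L$ samples is thus learned first, and the rest is memorized on states that fresh samples almost never reach. Longer trajectories reduce the noise term, and $L\asymp N^{2\alpha/(2\alpha+1)}$ gives the minimax rate up to logarithms.

**Theorem 6 (FM and DB memorize).** Let $L\ge C$ and $N\le2^{cL}$. Suppose the strings in the buffer have distinct prefixes of length $\lceil L/2\rceil$, and $|Y_i|\le c$. At every time in $[L,2^{cL}]$, replay training of FM or DB has all residuals at most $2^{-cL}$ in absolute value. Yet every parameter of depth at most $L/2$ is within $2^{-cL}$ of its initial value.

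The prefix condition fails with probability at most $N^22^{-L/2}$. When $f$ is a small multiple of $x_1$, all three objectives therefore fit the same buffer, and only TB learns the reward.

### 3.4 Robustness

A proxy reward returns the same error every time it is queried. A GFlowNet that is balanced on the whole graph inherits this error, which is the drift studied in [4]. Training for $N$ rounds removes it.

**Proposition 2 (Denoising a frozen reward).** Let $Y_t=f(x_t)+\xi(x_t)$, where the variables $\xi(x)$ are drawn once and are independent, centered and bounded by $B$. If $L\ge C\log N$, then Theorem 2 and Proposition 1 hold with $\pi$ the target of the clean reward $e^f$.

The trained sampler can thus be far more accurate than the exact sampler for the reward it was trained on.

## 4 Limitations and Future Work

- **Model.** We treat tables with binary decisions and a fixed backward policy. Shared features may let FM and DB generalize, and Theorems 4 and 6 do not exclude this.
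- **Reward range.** The constants in Theorem 2 grow exponentially with $B$. Theorems 5 and 6 require small amplitude, and we do not know whether Theorem 5 holds without that condition.
- **Tuning.** The optimal $\eta$ depends on $\alpha$. We have not optimized the logarithmic factors.

## 5 Conclusion

The three standard objectives agree when they are satisfied everywhere, but they extend a small sample of rewards in very different ways. Under FM and DB, a table keeps reward information near the observed terminal states. Under TB, it moves that information to the shared decisions and becomes a nearly optimal nonparametric estimator.

## References

[1] E. Bengio et al. Flow network based generative models for non-iterative diverse candidate generation. NeurIPS, 2021.

[2] Y. Bengio et al. GFlowNet foundations. JMLR, 2023.

[3] E. S. Whitammer et al. Trajectory balance: Improved credit assignment in GFlowNets. NeurIPS, 2022.

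[4] T. Yu. Secrets of GFlowNets' learning behavior: A theoretical study. arXiv:2505.02035.

[5] R. Hu, Y. Chen, Z. Li, L. Huang. Towards understanding the training of GFlowNets: A theoretical perspective. arXiv:2610.13711.

[6] L. Brunswic. Universality and convergence of generative flows. arXiv:2610.05490.

[7] A. Krichel et al. On generalization for generative flow networks. arXiv preprint, 2024.

[8] T. Silva et al. Generalization and distributed learning of GFlowNets. ICLR, 2025.

[9] M. Shen et al. Towards understanding and improving GFlowNet training. ICML, 2023.

[10] L. Atanackovic, E. Bengio. Investigating generalization behaviours of generative flow networks. arXiv:2402.05309.

[11] D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? arXiv:2503.07453.

[12] N. Nishikawa, T. Suzuki. Reinforcement learning for hierarchical reasoning rewards: Minimax-optimal rates with transformers. arXiv:2610.08561.

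[13] E. S. Whitammer et al. GFlowNets and variational inference. ICLR, 2023.

[14] D. Tiapkin, N. Morozov, A. Naumov, D. Vetrov. Generative flow networks as entropy-regularized RL. AISTATS, 2024.

[15] A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.

[16] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

[17] S. Cen et al. Fast global convergence of natural policy gradient methods with entropy regularization. Operations Research, 2022.

[18] B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. Adv. Appl. Probab., 1982.

[19] G. Raskutti, M. Wainwright, B. Yu. Early stopping and non-parametric regression. JMLR, 2014.

[20] A. Dieuleveut, F. Bach. Nonparametric stochastic approximation with large step-sizes. Ann. Statist., 2016.

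[21] P. Bartlett, P. Long, G. Lugosi, A. Tsigler. Benign overfitting in linear regression. PNAS, 2020.

[22] M. Haas, D. Holzmüller, U. von Luxburg, I. Steinwart. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. NeurIPS, 2023.

[23] A. Tsybakov. Introduction to Nonparametric Estimation. Springer, 2009.

## A Proofs of Convergence

Set $\rho=10BL$ and $\varepsilon^2=1024\,\eta\rho^2\ell$. We choose $c$ in Theorem 1 so that $\varepsilon\le1/(24L)$.

By Assumption 1, the target law of the trajectory after any state is the untrained law tilted by a factor in $[e^{-B},e^B]$ and normalized. Hence
$$|\log Z-z_0|\le B,\qquad|\theta_s^*|\le B,\qquad K_s(0)\le2B.$$

### A.1 The update at one state

Let $v(\theta)=1-\tanh^2\theta$. Since $|v'|\le2v$, it varies by a factor less than 2 on any interval of length $1/4$. Define
$$\kappa(\theta,g)=\mathrm{KL}(p_\theta\|p_g)=\int_g^\theta v(y)(y-g)\,dy\le\tfrac12(\theta-g)^2.$$
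This decreases as $\theta$ moves toward $g$, and it is convex in $\theta$ on $|\theta-g|\le1/2$.

For $k=(k_+,k_-)$, put
$$\Psi_s(\theta;k)=\sum_ap_\theta(a)\Big[\log\frac{p_\theta(a)}{p_{\theta_s^*}(a)}+k_a\Big]=\Psi_s^*(k)+\kappa(\theta,g_s(k)),\tag{1}$$
where
$$\Psi_s^*(k)=-\log\sum_ap_{\theta_s^*}(a)e^{-k_a},\qquad g_s(k)=\theta_s^*-\tfrac12(k_+-k_-).$$
Both $\Psi_s$ and $\Psi_s^*$ are increasing in $k$. Adding a constant to both coordinates of $k$ adds that constant to each of them.

The chain rule gives $K_s=\Psi_s(\theta_s;K_{s^\pm})$. Abbreviate $g_s=g_s(K_{s^\pm})$. The quantity $\log(p_{\theta_s}(a)/p_{\theta_s^*}(a))+K_{s^a}-K_s$ has mean zero and slope $\theta_s-g_s$ in $a$. Summing along a path $\sigma$ from $s_0$ to $s$ therefore gives
$$\log\frac{P_t(\sigma)}{\pi(\sigma)}=K_{s_0}-K_s+\sum_{(w\to w^a)\in\sigma}(a-\tanh\theta_w)(\theta_w-g_w).\tag{2}$$

We have $r_t=\log Z-z_t+\xi_t-\log(P_t(\tau_t)/\pi(\tau_t))$. Let $a_w$ be the action taken at $w$. Given the past, the variables $\mathbf 1\{w\in\tau_t\}(a_w-\tanh\theta_w)$ are centered and pairwise orthogonal, with variances
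$$\lambda_t(w)=P_t(w)\,v(\theta_w).$$
By (2), the increment $\Delta$ of $\theta_s$ satisfies
$$\mathbb E_t\Delta=-\eta\lambda_t(s)(\theta_s-g_s).\tag{3}$$
Whenever $|r_t|\le\rho$ holds surely given the past, it also satisfies
$$|\Delta|\le2\eta\rho,\qquad\mathbb E_t\Delta^2\le\eta^2\rho^2\lambda_t(s).\tag{4}$$

### A.2 Records and shadows

Set $M_s\equiv0$ at terminal states. Working backward through the DAG, define
$$\widetilde K_s(t)=\Psi_s(\theta_s(t);M_{s^\pm}(t)),\qquad M_s(t)=\min_{t'\le t}\widetilde K_s(t'),\qquad X_s=\widetilde K_s-M_s.$$
The *record* $M_s$ is nonnegative and non-increasing, and it starts at $K_s(0)$. Let $\bar g_s=g_s(M_{s^\pm})$. The *shadow* of $\theta_s$ is defined by $\bar\theta_s(0)=0$ and
$$\bar\theta_s(t+1)=\bar\theta_s(t)-\eta\lambda_t(s)\big(\bar\theta_s(t)-\bar g_s(t)\big).$$
The following facts hold on every run.

**(F1)** $0\le K_s-M_s\le X_s+\max_a(K_{s^a}-M_{s^a})$. This follows from (1) by backward induction.

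**(F2)** $X_s\le\kappa(\theta_s,\bar g_s)$. Indeed, $\widetilde K_s(t')\ge\Psi_s^*(M_{s^\pm}(t))$ for all $t'\le t$.

**(F3)** Both $\bar g_s$ and $\bar\theta_s$ are within $B$ of $\theta_s^*$, and both have absolute value at most $K_s(0)+\log2$. For $\bar g_s$, use $0\le M_{s^a}\le K_{s^a}(0)$ and the identity
$$K_s(0)=\log\cosh\theta_s^*+\tfrac12\big(K_{s^+}(0)+K_{s^-}(0)\big).$$
The shadow is a convex combination of $0$ and earlier values of $\bar g_s$.

**(F4)** $\sum_t\eta\lambda_t(s)|\bar\theta_s-\bar g_s|\le4B$. The gap starts at no more than $2B$, and each shadow step reduces it by the corresponding summand. It can grow only through the motion of $\bar g_s$, whose total variation is at most $2B$ because records are monotone.

Let $T$ be the first time at which some state has $|\theta_s-\bar\theta_s|>2\varepsilon$ or $X_s>\varepsilon^2$. For $t<T$, (F1) and (F3) give
$$K_s-M_s\le L\varepsilon^2,\qquad|g_s-\bar g_s|\le\varepsilon/2,\qquad|\theta_s-\theta_s^*|\le2B,\qquad|\theta_s|\le K_s(0)+1.\tag{5}$$
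In particular $|\log(P_t/\pi)|\le4BL$. The difference $z_t-\log Z$ is a convex combination of $z_0-\log Z$ and earlier values of $\xi-\log(P/\pi)$, so it is at most $5BL$ in absolute value. Thus $|r_t|\le\rho$, and (4) holds for $t<T$.

**Lemma 1 (Stochastic policy improvement).** $\mathbb P(T\le N)\le\delta$.

*Proof.* We use the following drift bound. Let $W$ be adapted, with $W_0=0$, and let $h,\beta>0$. Suppose that before $T$ it increases by at most $h/2$ per step, and that $\mathbb E_te^{\beta W_{t+1}}\le e^{\beta W_t}$ whenever $W_t>h$. Then $\mathbb Ee^{\beta W_{t\wedge T}}$ grows by at most $e^{3\beta h/2}$ per step, so
$$\mathbb P(W_{N\wedge T}>2h)\le(N+1)e^{-\beta h/2}.\tag{6}$$
We fix a state, drop its subscript, and use $e^y\le1+y+y^2$ for $|y|\le1$.

First take $W=\pm(\theta-\bar\theta)$ and $h=\varepsilon$. Its increments are at most $3\eta\rho\le h/2$. If $W_t>h$, then (3) and (5) show that its mean increment is at most $-\eta\lambda_t\varepsilon/2$. The centered increment is bounded by $4\eta\rho$ and has variance at most $\eta^2\rho^2\lambda_t$. Hence (6) applies with $\beta=\varepsilon/(2\eta\rho^2)$.

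Next take $W=X$ and $h=\varepsilon^2/2$. Put $y=\theta-\bar g$, so $|y|\le3B$. Since records do not increase,
$$X(t+1)\le\max\{0,X(t)+\Xi\},\qquad\Xi=\kappa(\theta+\Delta,\bar g)-\kappa(\theta,\bar g).$$
Here $|\Xi|\le|\Delta|(|y|+|\Delta|)\le\eta\rho^2\le h/2$.

Suppose $X(t)>h$. Then $X(t+1)\le X(t)+\Xi$, and (F2) gives $|y|>\varepsilon\ge|\Delta|$. With $v=v(\theta)$, the integral formula for $\kappa$ yields
$$|\Xi|\le4v|y||\Delta|,\qquad\Xi\le vy\Delta+v(1+4|y|)\Delta^2.$$
Using (3)–(5) and $1+4|y|\le5y^2/\varepsilon^2$, we obtain
$$\mathbb E_t\Xi\le-\eta\lambda_tvy^2\Big(\frac12-\frac{5\eta\rho^2}{\varepsilon^2}\Big)\le-\frac{\eta\lambda_tvy^2}{4},\qquad\mathbb E_t\Xi^2\le16\eta^2\rho^2\lambda_tvy^2.$$
Hence (6) applies with $\beta=1/(64\eta\rho^2)$.

In both cases $\beta h/2\ge4\ell$. There are fewer than $2^L$ non-terminal states, so $\mathbb P(T\le N)\le3\cdot2^L(N+1)e^{-4\ell}\le\delta$. ∎

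From now on we assume $T>N$. The rest of the argument is deterministic.

### A.3 States of large visible flow receive enough training

Call $s$ *settled* at time $t$ if $|\bar\theta_s-\bar g_s|\le1/(8L)$. By (F4),
$$\sum_{t:\ s\text{ unsettled}}\eta\lambda_t(s)\le32BL.\tag{7}$$
A settled state has $|\theta_s-g_s|\le1/(4L)$. If all states before $s$ on a path $\sigma$ are settled, then (2) and (5) give
$$e^{-K_s(0)-1}\le P_t(\sigma)/\pi(\sigma)\le e^{2B+1}.\tag{8}$$

**Lemma 2.** Let $U$ be closed, with $\gamma\ge\gamma_0$ on $U$. For each $s\in U$ and each window of $n$ rounds,
$$\sum_{t\text{ in the window}:\ s\text{ settled}}\eta\lambda_t(s)\ge e^{-3}\eta\gamma_0n-32BL^2.$$

*Proof.* Let $u_t(s)$ be the $\pi$-probability, given a visit to $s$, that all earlier states on the trajectory are settled at time $t$. By (5), $v(\theta_s)\ge e^{-2|\theta_s|}\ge e^{-2K_s(0)-2}$. Together with (8), this gives
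$$\lambda_t(s)\ge e^{-3}\gamma(s)u_t(s).\tag{9}$$
Decompose according to the first unsettled state. The Markov property gives
$$1-u_t(s)\mathbf 1\{s\text{ settled}\}=\sum_w\pi(w\mid s)\,u_t(w)\,\mathbf 1\{w\text{ unsettled}\}.$$
Here $w$ ranges over $s$ and its ancestors, and $\pi(w\mid s)$ is the probability of visiting $w$ given a visit to $s$. All these states lie in $U$, and the weights sum to at most $L$. By (7) and (9), the right side summed over all rounds is at most $32e^3BL^2/(\eta\gamma_0)$. Applying (9) at $s$ finishes the proof. ∎

### A.4 Proof of Theorem 1

Let $K_s^U=K_s(0)$ for $s\notin U$, and $K_s^U=\Psi_s^*(K_{s^\pm}^U)$ for $s\in U$. Since $U$ is closed, (1) gives $K_{s_0}^U=\mathrm{Opt}(U)$.

Put $n=\lfloor N/L\rfloor$. We claim that if the longest path from $s$ has $h$ edges, then
$$M_s(hn)\le K_s^U+10h\varepsilon^2.\tag{10}$$
This is immediate for $s\notin U$. For $s\in U$ we use induction on $h$. Set
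$$V=\Psi_s^*\big(M_{s^\pm}((h-1)n)\big)\le K_s^U+10(h-1)\varepsilon^2.$$
On the window $(h-1)n\le t<hn$, define
$$\bar\kappa_t=\kappa(\bar\theta_s,\bar g_s),\qquad G_t=\Psi_s(\bar\theta_s;M_{s^\pm})-V.$$
Then $G_t\le\bar\kappa_t$. The quantity $\Psi_s(\bar\theta_s;M_{s^\pm})$ starts at $K_s(0)$ and never increases, so $|G_t|\le2B$. At settled times, convexity of $\kappa$ gives
$$G_{t+1}\le G_t-\eta\lambda_t(s)\bar\kappa_t.$$

Suppose that $G_t+\bar\kappa_t>2\varepsilon^2$ at every settled time of the window. Then $\bar\kappa_t\ge\max\{|G_t|,\varepsilon^2\}$ at these times. Cut $[-2B,2B]$ at $0$ and at the points $\pm2^i\varepsilon^2$, $i\ge0$. While $G$ stays in one piece, the sum of $\eta\lambda_t(s)$ over settled times is at most 2.

A nonempty $U$ forces $\eta N\ge1$, so $\varepsilon^2\ge B/N$ and there are $O(\ell)$ pieces. The sum over all settled times in the window is therefore $O(\ell)$. This contradicts Lemma 2 with $\gamma_0=CBL^2\ell/(\eta N)$ when $C$ is large.

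Hence some settled time $t$ in the window has
$$\Psi_s^*(M_{s^\pm}(t))+2\bar\kappa_t\le V+2\varepsilon^2.$$
At this time $\theta_s,\bar\theta_s,\bar g_s$ lie in an interval of length $1/4$. Let $v_*$ be the maximum of $v$ on it, and let $y=|\bar\theta_s-\bar g_s|$. Then $\bar\kappa_t\ge v_*y^2/4$, and
$$\kappa(\theta_s,\bar g_s)\le\bar\kappa_t+2\varepsilon v_*(y+2\varepsilon)\le2\bar\kappa_t+8\varepsilon^2.$$
Thus $M_s(hn)\le\widetilde K_s(t)\le V+10\varepsilon^2$, which proves (10).

Finally, (5) and (10) give $K_{s_0}(N)\le\mathrm{Opt}(U)+11L\varepsilon^2$. ∎

## B Proofs of Sample Complexity

**Proof of Theorem 2.** Let $U_j$ be the set of non-terminal states of depth less than $j$. On it, $\gamma(s)\ge e^{-8B}2^{-j}$. The Gibbs variational principle and a second-order Taylor expansion give
$$\mathrm{Opt}(U_j)=\log\mathbb E_0e^f-\log\mathbb E_0e^{f_j}\le\tfrac12e^{2B}\,\mathbb E_0(f-f_j)^2.\tag{11}$$
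Let $H=\lceil C\log N\rceil$. If $L<H$, apply Theorem 1 with $\delta=1/N$.

If $L\ge H$, we couple training to an auxiliary run on the tree of depth $H$ with log-reward $f_H$. Until some depth-$H$ state is drawn a second time, the auxiliary run uses the first $H$ bits and the observation $Y_t$ of the true run. From the first repetition on, it observes $f_H$ exactly.

Below a new depth-$H$ state the true policy is uniform. The auxiliary noise is therefore centered and bounded by $3B$, so Appendix A applies to the auxiliary run with $\delta=1/N$. Before the first repetition, the two runs have the same residuals and the same logits above depth $H$.

By (5), before $T$ every auxiliary transition has probability at most $e^{-c}$. Choose the constant in $H$ so that each depth-$H$ state then has probability at most $N^{-3}$. With probability at least $1-2/N$, we have $T>N$ and no repetition occurs.

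On this event, let $P^H$ be the law of the first $H$ bits under $P_N$. Then
$$\mathrm{KL}(P_N\|\pi)=\log\mathbb E_0e^f+\mathrm{KL}(P^H\|\mathrm{Unif})-\mathbb E_{s\sim P^H}V_s,$$
where $V_s=\mathbb E_{P_N}[f\mid s]-\mathrm{KL}(P_N(\cdot\mid s)\|\mathrm{Unif})$.

For unvisited $s$ we have $V_s=f_H(s)$. Below a visited $s$, the nonzero logits lie on one path and have absolute value at most $\eta\rho\le1$. A trajectory leaves that path with probability at least $1/9$ per step, so $V_s\ge f_H(s)-C$. The visited states have total probability at most $N^{-2}$.

It follows that the true error is at most the auxiliary error plus
$$\log\mathbb E_0e^f-\log\mathbb E_0e^{f_H}+CN^{-2}.$$
By Theorem 1, the auxiliary error is at most
$$\log\mathbb E_0e^{f_H}-\log\mathbb E_0e^{f_j}+C\eta\log^4N.$$
Adding these and using (11) proves the first claim. For the second, take $2^j\asymp N^{1/(2\alpha+1)}$. ∎

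**Proof of Theorem 3.** We use Assouad's method [23]. Let $h=b2^{-\alpha j}/2$. For signs $\omega_s$ indexed by the depth-$j$ states, put
$$f_\omega(x)=h\,\omega_{(x_1,\dots,x_j)}\,x_{j+1}.$$
These functions belong to $\mathcal H_\alpha(b)$. A query at $x$ returns $\pm1/2$ with mean $f_\omega(x)$.

When $h\le1/4$, flipping $\omega_s$ changes the law of the transcript by KL divergence at most $C_0h^2\,\mathbb E_\omega N_s$. Here $N_s$ counts the queries below $s$, and $C_0$ is absolute. Choose the least $j$ with $C_0h^2N2^{-j}\le1/8$. For large $N$ we then have $j<L$ and $h\asymp N^{-\alpha/(2\alpha+1)}$.

By Pinsker's and Jensen's inequalities, the total variation distance between the two transcript laws, averaged over $s$ and $\omega$, is at most $1/4$. Any estimate of a uniformly random $\omega$ therefore has an expected error fraction of at least $3/8$. For some $\omega$, this fraction is at least $1/8$ with probability at least $1/4$.

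Apply this to the estimate $\operatorname{sign}(P(s^+)-P(s^-))$. Each wrong sign contributes at least $2^{-j}\tanh h$ to $\|P-\pi\|_1$. Pinsker's inequality completes the proof. ∎

**Proof of Theorem 4.** Initially every residual along a trajectory is zero, except possibly the last. Each residual involves parameters at no more than two consecutive depths.

Let $D=L-m$, and consider the rounds before any depth-$D$ state has received $m$ visits. By induction, after $k$ visits to such a state, every parameter below it that has received a nonzero gradient has depth at least $L-k$. In particular, no parameter of depth at most $D$ has moved. Until some depth-$D$ state receives its $m$-th visit, these states are therefore drawn independently and uniformly.

The probability of an $m$-th visit within $N$ rounds is at most
$$2^D\binom Nm2^{-Dm}\le2^L(N2^{-D})^m\le2^{L-2m^2}\le2^{-L}.\qquad∎$$

## C Proofs of Implicit Regularization

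**Proof of Proposition 1.** Use the run on the tree of depth $\min\{L,H\}$ from the proof of Theorem 2. Let $w$ have depth $J=\lceil\log_2(\eta N)\rceil$. By (8),
$$P_t(w)\le C2^{-J}+\sum_{w'\text{ above }w}P_t(w')\,\mathbf 1\{w'\text{ unsettled}\}.$$
The logits are bounded, so $P_t(w')\le C\lambda_t(w')$. Hence (7) gives $\eta\sum_tP_t(w)\le C\log^2N$.

Every transition has probability at most $e^{-c}$. A state $s$ that lies $k$ levels below $w$ thus has $\eta\sum_t\lambda_t(s)\le Ce^{-ck}\log^2N$. Its shadow moves by at most $C\eta\lambda_t(s)$ per round, and
$$|\theta_s-\bar\theta_s|\le2\varepsilon\le C(\eta\log^3N)^{1/2}.$$
Finally, logits at depth at least $H$ are bounded by $\eta\rho\le\varepsilon$. ∎

**Proof of Theorem 5.** Write $l=\log N$ and $N_j=N2^{-j}$. Choose $J$ with $l^2\le N_J<2l^2$. Put $H=\lceil4\log_2N\rceil$ and $\Lambda=L-H\ge L/2$. Let $n_s$ be the number of samples passing through $s$. In this proof, a bar with subscript $s$ denotes the average over those samples.

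By a union bound and the Bernstein and Hoeffding inequalities, the following hold with probability at least $1-1/N$. The length-$H$ prefixes are distinct, and
$$|n_s-N_j|\le C\sqrt{N_jl},\qquad|\bar\xi_s|\le C\sqrt{l/N_j}\qquad\text{for }|s|=j\le J.$$
In particular $N_j/2\le n_s\le2N_j$.

Let $m_s=\tanh\theta_s$, and let $a_{i,s}$ be the action of sample $i$ at $s$. The residual is $r_i=Y_i-z-\log P_\theta(x^i)$, and the flow is
$$\dot z=\sum_ir_i,\qquad\dot\theta_s=\sum_{i\text{ through }s}(a_{i,s}-m_s)r_i.$$

*Step 1: a priori bounds.* Let $\|\cdot\|$ denote the $L^1$ norm on a time interval $[0,t]$. We repeatedly use the implication
$$\dot y=-ky+F,\ \ k>0\quad\Longrightarrow\quad k\|y\|\le|y(0)|+\|F\|.\tag{12}$$
Set $q_j=b2^{-\alpha j}+\sqrt{l/L}$ and $Q=\sum_{j<J}q_j$. We can make $Q$ as small as we wish by taking $b$ small and $N$ large. Suppose that, for a constant $A$ to be chosen,
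$$\|r_i\|\le16/L,\qquad\|\dot z\|\le Aq_0,\qquad\|\dot\theta_s\|\le Aq_{|s|}\quad(|s|<J).\tag{13}$$
We show that all three bounds then hold with a further factor $1/2$. By continuity, (13) then holds for all times.

A logit of depth at least $H$ is moved by at most one sample, so it is bounded by $32/L$. The $\Lambda$ such logits on trajectory $i$ contribute $-\Lambda r_i+O(|r_i|)$ to $\dot r_i$. A logit of depth in $[J,H)$ has $\|\dot\theta_s\|\le Cl^2/L$. Therefore
$$\dot r_i=-\Lambda r_i-\dot z-\sum_{s\text{ on }x^i,\ |s|<J}(a_{i,s}-m_s)\dot\theta_s+F_i,\qquad\|F_i\|\le\frac{Cl^3}{L}\le\sqrt{l/L}.\tag{14}$$
If $3AQ\le1$, then (12) gives $\Lambda\|r_i\|\le4$, and so $\|r_i\|\le8/L$.

For $|s|<J$ define
$$\mu_s=\frac{n_{s^+}-n_{s^-}}{n_s},\qquad\nu_s=\mu_s-m_s,\qquad n_s'=n_s(1-\mu_s^2),\qquad d_s=\frac{\bar r_{s^+}-\bar r_{s^-}}2.$$
Then $n_s'\ge N_{|s|}/4$, and direct calculation gives
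$$\bar r_{s^a}=\bar r_s+(a-\mu_s)d_s,\qquad\dot\theta_s=n_s'd_s+n_s\nu_s\bar r_s.\tag{15}$$
By (13), with the supremum taken over $[0,t]$,
$$\omega:=\sum_{j<J}\max_{|s|=j}\sup|\nu_s|\le Cl^{-1/2}+AQ.$$

Average (14) over the samples through a state $w$ with $|w|\le J$. The state $w$, its descendants and the error term together contribute
$$G_w=\bar F_w-\sum_{s\text{ at or below }w,\ |s|<J}\frac{n_s}{n_w}\nu_s\dot\theta_s.$$
If $\omega A\le1$, then $\|G_w\|\le(1+\omega A)q_{|w|}\le2q_{|w|}$. The contributions of the ancestors of $s$ cancel in $d_s$. Using (15), we get
$$\dot d_s=-(\Lambda+n_s')d_s-n_s\nu_s\bar r_s+\tfrac12(G_{s^+}-G_{s^-}),\qquad\dot{\bar r}_{s_0}=-(\Lambda+N)\bar r_{s_0}+G_{s_0}.$$

Let $\beta_j=N_j\max_{|s|=j}\|\bar r_s\|$. At depth $j$ we have $|d_s(0)|\le b2^{-\alpha j}+C\sqrt{l/N_j}$. Also $n_s'/(\Lambda+n_s')\le\min\{1,\sqrt{n_s'/\Lambda}\}$. Hence (12) and (15) give
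$$\beta_0\le Cq_0,\qquad n_s'\|d_s\|\le Cq_j+2\omega\beta_j,\qquad\beta_{j+1}\le(\tfrac12+8\omega)\beta_j+Cq_j.$$
We have $q_{j+1}\ge2^{-\alpha}q_j$ and $2^{-\alpha}>1/2$. If $16\omega\le2^{-\alpha}-1/2$, it follows that
$$\beta_j\le C_\alpha q_j,\qquad\|\dot z\|=\beta_0\le C_\alpha q_0,\qquad\|\dot\theta_s\|\le C_\alpha q_{|s|}.$$
The constant $C_\alpha$ does not depend on $A$ or $b$. Take $A=2C_\alpha$, and then choose $b$ small and $N$ large enough for the three smallness conditions above. This closes the argument.

All velocities are now integrable on $[0,\infty)$, so the parameters converge. Each $r_i$ converges and is integrable, so its limit is zero.

*Step 2: the error of the limit.* Choose $k\le J$ with $L\le N_k<2L$, and put $\mathcal E=(L/N)^\alpha+\sqrt{l^3/L}$. For a leaf $x$, let
$$h_j(x)=z-L\log2+\sum_{s\text{ on }x,\ |s|<j}\log\big(2p_{\theta_s}(a_s)\big),$$
where $a_s$ is the action that $x$ takes at $s$. Step 1 gives $|h_H-h_k|\le C\mathcal E$ everywhere. It also gives
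$$Y_i=h_L(x^i)=h_H(x^i)+\Lambda\int_0^\infty r_i\,dt+O(1/L).$$
Average this over the samples through a state $s$ of depth $k$. The integral term is at most $\beta_k\le C\mathcal E$ in absolute value. Moreover $|\bar Y_s-f(x)|\le C\mathcal E$ for every $x$ below $s$. Thus $|h_H-f|\le C\mathcal E$ everywhere.

The log-ratio of the laws of the first $H$ bits under $P_\infty$ and $\pi$ therefore has oscillation at most $C\mathcal E$. Their KL divergence is at most $C\mathcal E^2$, because it is bounded by one eighth of the squared oscillation.

Given any length-$H$ prefix, the remaining divergence is at most the divergence of $P_\infty$ from uniform plus the oscillation of $f$. This sum is at most $\tfrac L2(32/L)^2+b2^{-\alpha H}\le C\mathcal E^2$. The chain rule finishes the proof. ∎

**Proof of Theorem 6.** Number the residuals of trajectory $i$ as $r_{i,1},\dots,r_{i,L}$, starting from the root. The flow is $\dot r=-\mathsf Kr$, where $\mathsf K$ is the Gram matrix of their gradients. Put
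$$H=\lceil L/2\rceil,\qquad m=\lfloor3L/4\rfloor,\qquad\mu=5/6,\qquad\zeta=\mu^{L/8}.$$

For $j>H$, the residual $r_{i,j}$ interacts only with itself and $r_{i,j\pm1}$. The initial entries of $\mathsf K$ are as follows.

| | diagonal, $j<L$ | diagonal, $j=L$ | neighbors |
|---|---|---|---|
| DB | $3$ | $2$ | $-1$ |
| FM | $3/2$ | $1$ | $-1/2$ |

Hence there is an absolute $c_1>0$ such that, while every parameter is within $c_1$ of its initial value,
$$\mathsf K_{jj}>\tfrac14+\tfrac65\big(|\mathsf K_{j,j-1}|+|\mathsf K_{j,j+1}|\big)\qquad(j>H).\tag{16}$$

Let $E=\sum_i\sum_{j\le m}r_{i,j}^2$, so $E(0)=0$. Consider an initial time interval, of length at most $2^{cL}$, on which the parameters stay within $c_1$ of their initial values and $E\le\zeta^2$. We claim that on it
$$|r_{i,j}(t)|\le\Gamma_j(t):=ce^{-t/4}\mu^{L-j}+\zeta\mu^{j-H}\qquad(H\le j\le L).$$
For $j=H$ this follows from $E\le\zeta^2$. For $j>H$ it holds strictly at time zero. We have $\Gamma_{j\pm1}\le\frac65\Gamma_j$. At a first time of equality, (16) would therefore give $\frac{d}{dt}|r_{i,j}|<-\Gamma_j/4\le\dot\Gamma_j$, which is impossible.

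Every principal block of $\mathsf K$ is positive semidefinite. Thus $E$ can increase only through the interaction between indices $m$ and $m+1$:
$$\dot E\le CN\,\Gamma_m\Gamma_{m+1}\le CN\mu^{L/2}.$$
For small $c$ this gives $E\le\zeta^2/4$.

A parameter of depth at most $H$ occurs in at most $2N$ residuals, all counted in $E$, with derivatives bounded by 2. It moves by at most $4N\zeta2^{cL}\le2^{-cL}$. Any deeper parameter occurs in at most two residuals, so it moves by at most $16c+4\zeta2^{cL}\le c_1/2$.

Both hypotheses have been strictly improved, so they hold up to time $2^{cL}$. For $t\ge L$, every residual is at most $ce^{-L/4}+\zeta\le2^{-cL}$ in absolute value. ∎

## D Proofs of Robustness

**Proof of Proposition 2.** Take $L\ge H$ and use the coupling from the proof of Theorem 2. Before the first repetition at depth $H$, each sampled leaf is new. Its noise $\xi(x_t)$ is therefore centered given the observed past and $x_t$. The auxiliary run thus satisfies Assumption 1 with the clean log-reward $f_H$ and scale $3B$. The proofs of Theorem 2 and Proposition 1 use no other property of the noise. ∎
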